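# A Short Proof of Exact Support Recovery by the Block Multiple Measurement Vectors Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y=\Psi X+V$, where $X$ has at most $K$ nonzero row blocks and $\|V\|_F\le\varepsilon$. Pan and Zhang proved that the block multiple measurement vectors (BMMV) algorithm, stopped when the residual has norm at most $\varepsilon$, recovers the support of $X$ if $\delta_{K+1}<1/\sqrt{K+1}$ and every nonzero block has norm greater than $2\varepsilon/(1-\sqrt{K+1}\,\delta_{K+1})$. We give a short, self-contained proof of this theorem. One application of the Cauchy–Schwarz inequality replaces the projected matrices and tuned quadratic identities of earlier proofs. As a supplement, we determine the optimal threshold on the block norms under the same isometry condition and stopping rule, in the worst case over all matrix sizes and all signals with at most $K$ nonzero blocks.

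## Keywords

Compressed Sensing, Support Recovery, Block Joint Sparsity, Orthogonal Matching Pursuit, Block Restricted Isometry Property

## 1. Introduction

Compressed sensing concerns the reconstruction of sparse signals from few linear measurements. When several signals are measured by the same matrix, the model is

$$Y=\Psi X+V, \tag{1}$$

where $\Psi\in\mathbb R^{M\times N}$ and $Y\in\mathbb R^{M\times H}$ are known, $X\in\mathbb R^{N\times H}$ is unknown, and $V$ is noise. Let $N=Pd$. Divide the rows of $X$ into consecutive blocks $X[1],\dots,X[P]$ of $d$ rows each, and the columns of $\Psi$ into matching blocks $\Psi[1],\dots,\Psi[P]$. Put $\operatorname{supp}(X)=\{i:X[i]\ne0\}$, and call $X$ *block $K$-joint sparse* if $|\operatorname{supp}(X)|\le K$.

The *block restricted isometry constant* $\delta_K$ of $\Psi$ [1] [2] is the least $\delta\ge0$ such that

$$(1-\delta)\|\theta\|_2^2\le\|\Psi\theta\|_2^2\le(1+\delta)\|\theta\|_2^2 \tag{2}$$

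for all $\theta\in\mathbb R^N$ with at most $K$ nonzero blocks.

The BMMV algorithm [3] [4] builds the support one block at a time. It is block orthogonal matching pursuit (BOMP) when $H=1$, and orthogonal matching pursuit (OMP) when $H=d=1$.

> **Algorithm 1 (BMMV).**
>
> **Input:** $\Psi$, $Y$, $\varepsilon\ge0$.
>
> **Initialize:** $k=0$, $\Omega_0=\emptyset$, $X^0=0$, $R^0=Y$.
>
> **While** $\|R^k\|_F>\varepsilon$, increase $k$ by one and do the following.
>
> 1. Choose any $\omega^k$ maximizing $\|\Psi[i]^{\mathrm T}R^{k-1}\|_F$ over $1\le i\le P$.
> 2. Set $\Omega_k=\Omega_{k-1}\cup\{\omega^k\}$.
> 3. Let $X^k$ minimize $\|Y-\Psi X'\|_F$ subject to $\operatorname{supp}(X')\subseteq\Omega_k$.
> 4. Set $R^k=Y-\Psi X^k$.
>
> **Output:** $\Omega_k$ and $X^k$.

For OMP without noise, Davenport and Wakin [5] showed that $\delta_{K+1}<1/(3\sqrt K)$ suffices for recovery. Mo and Shen [6] obtained $1/(\sqrt K+1)$, and Mo [7] reached the sharp bound $1/\sqrt{K+1}$. Wen *et al.* extended Mo's result to noisy OMP [8] and BOMP [9]. For BMMV, the sharp bound is due to Shi, Wang and Luo [4] without noise and to Pan and Zhang [10] with noise.

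The proofs in [7]–[10] rest on a difference-of-squares identity with a parameter of the form $(\sqrt{s+1}-1)/\sqrt s$. Li and Wen [11], building on Liu, Fang and Liu [12], weakened the condition on the block norms for BOMP. They use another difference-of-squares identity, whose parameter they optimize.

In this paper we prove the theorem of Pan and Zhang (Theorem 2 below) without such an identity. We compare the correlations $\Psi^{\mathrm T}R^k$ directly with the error $X-X^k$. The restricted isometry property makes these matrices close, whereas a wrong selection would force them apart.

The ingredients have precedents. An entrywise comparison of correlations with the signal appears in [5]. Foucart's analysis of hard thresholding pursuit [13] estimates the same difference as we do, and merges two disjoint parts of it by the Cauchy–Schwarz inequality. Our observation is that this step, with weights $1$ and $\sqrt m$ when $m$ blocks remain to be found, gives the sharp isometry bound and the required noise term together.

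## 2. Preliminaries

### 2.1. Notation

From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $K\ge1$, and $\Omega=\operatorname{supp}(X)$. For a set $T$ of block indices, $\Psi[T]$ consists of the column blocks of $\Psi$ indexed by $T$. For $B\in\mathbb R^{N\times H}$, the matrix $B[T]$ consists of the corresponding row blocks, with $\|B[\emptyset]\|=0$.

### 2.2. A Useful Lemma

We need only the following standard consequences of definition (2).

**Lemma 1.** *Let $\delta_{K+1}\le\delta<1$ and $A=\Psi[T]$ with $|T|\le K+1$. For all matrices $B$ and $V$ of compatible sizes,*

$$\|AB\|\ge\sqrt{1-\delta}\,\|B\|,\qquad \|(A^{\mathrm T}A-I)B\|\le\delta\|B\|,\qquad \|A^{\mathrm T}V\|\le\sqrt{1+\delta}\,\|V\|.$$

**Proof.** By (2), the eigenvalues of the symmetric matrix $A^{\mathrm T}A$ lie in $[1-\delta,1+\delta]$. Since $A$ and $A^{\mathrm T}$ have the same spectral norm, all three inequalities hold for single columns. Square them and sum over the columns. ∎

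## 3. Main Results

**Theorem 2** ([10], Theorem 7)**.** *In model (1), let $X$ be block $K$-joint sparse and $\|V\|\le\varepsilon$. Suppose that*

$$\delta_{K+1}<\frac1{\sqrt{K+1}}\qquad\text{and}\qquad \min_{i\in\Omega}\|X[i]\|>\frac{2\varepsilon}{1-\sqrt{K+1}\,\delta_{K+1}}. \tag{3}$$

*Then Algorithm 1 stops after exactly $|\Omega|\le K$ iterations and returns the support $\Omega$.*

**Proof.** Write $\delta=\delta_{K+1}$. Suppose that the first $k$ iterations have selected $k$ distinct elements of $\Omega$, as is trivially true for $k=0$, and put $m=|\Omega|-k$. If $m=0$, then $X$ is admissible in the least squares problem, so $\|R^k\|\le\|V\|\le\varepsilon$ and the algorithm stops with $\Omega_k=\Omega$. It remains to show that if $m\ge1$, the algorithm continues and selects an element of $\Omega\setminus\Omega_k$.

The error $Z=X-X^k$ satisfies $R^k=\Psi Z+V$. It is supported in $\Omega$ and agrees with $X$ on the $m$ blocks of $\Omega\setminus\Omega_k$. Hence (3) gives

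$$(1-\sqrt{K+1}\,\delta)\,\|Z\|>2\sqrt m\,\varepsilon. \tag{4}$$

*The algorithm continues.* Since $\sqrt{1-\delta}\ge1-\delta\ge1-\sqrt{K+1}\,\delta$, Lemma 1 and (4) give

$$\|R^k\|\ge\sqrt{1-\delta}\,\|Z\|-\varepsilon>\varepsilon.$$

*The selection is correct.* Let $j=\omega^{k+1}$, $T=\Omega\cup\{j\}$ and $A=\Psi[T]$. Put $G=\Psi^{\mathrm T}R^k$ and $E=G-Z$. Then $E[T]=(A^{\mathrm T}A-I)Z[T]+A^{\mathrm T}V$, so Lemma 1 gives

$$\|E[T]\|\le\delta\|Z\|+\sqrt2\,\varepsilon. \tag{5}$$

By the normal equations of Step 3, $G$ vanishes on $\Omega_k$. By Step 1, $G[j]$ is a block of $G$ of largest norm. Thus

$$\|G[\Omega]\|\le\sqrt m\,\|G[j]\|. \tag{6}$$

Suppose that $j\notin\Omega\setminus\Omega_k$. Then $\|G[j]\|=\|E[T\setminus\Omega]\|$: if $j\notin\Omega$ this holds because $Z[j]=0$, and if $j\in\Omega_k$ both sides vanish. The triangle inequality, (6), the Cauchy–Schwarz inequality and (5) now give, in that order,

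$$\begin{aligned}
\|Z\|&\le\|E[\Omega]\|+\|G[\Omega]\|\\
&\le\|E[\Omega]\|+\sqrt m\,\|E[T\setminus\Omega]\|\\
&\le\sqrt{m+1}\,\|E[T]\|\\
&\le\sqrt{K+1}\,\delta\|Z\|+2\sqrt m\,\varepsilon,
\end{aligned} \tag{7}$$

where the last line uses $m\le K$ and $m+1\le2m$. This contradicts (4). ∎

**Remark 3.** The sharp constant comes from the third line of (7). Bounding the two parts of $E$ separately would give $1+\sqrt m$ in place of $\sqrt{m+1}$, and hence the older condition of [6].

For comparison, the proofs with noise in [8]–[11] each use four ingredients:

- a restricted isometry lemma for $\Psi$ projected away from the selected blocks;
- a lower bound on the best correct correlation in terms of a projected energy;
- a difference-of-squares identity for specially constructed vectors;
- a separate treatment of the noise.

Here (5)–(7) replace all four.

Taking $H=1$ in Theorem 2 gives the support recovery statement of ([9], Corollary 1), and taking $H=d=1$ gives ([8], Theorem 1). We also obtain the noiseless recovery results of [4] and [7].

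**Corollary 4.** *If $V=0$ and $\delta_{K+1}<1/\sqrt{K+1}$, then Algorithm 1 with $\varepsilon=0$ recovers every block $K$-joint sparse $X$ in at most $K$ iterations.*

**Proof.** By Theorem 2, the algorithm stops with $\Omega_k=\Omega$ and $\Psi(X-X^k)=0$. Lemma 1 gives $X^k=X$. ∎

The rest of this section is a supplement and plays no part in the proof above. Pan and Zhang note that their threshold on the block norms is not optimal. For vectors, [8] and [11] give necessary conditions that do not match their sufficient ones. Testing (6) against a single matrix yields the exact worst-case threshold.

For $0\le\delta<1/\sqrt{K+1}$, define

$$C(K,\delta)=\max\left\{\frac2{\sqrt{1-\delta}},\ \max_{\substack{m\in\{1,\dots,K\}\\ a^2+b^2\le\delta^2}}\frac{\sqrt{(m+1)(1+a)}}{\sqrt m\,(1+a+\sqrt m\,b)}\right\}. \tag{8}$$

The denominators are positive, because $|a+\sqrt m\,b|\le\sqrt{m+1}\,\delta<1$.

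**Theorem 5.** *Let $0\le\delta<1/\sqrt{K+1}$, $\varepsilon>0$ and $C=C(K,\delta)$. Consider instances of (1) in which $\delta_{K+1}\le\delta$, $\|V\|\le\varepsilon$ and $X$ has at most $K$ nonzero blocks.*

*(i) If $\min_{i\in\Omega}\|X[i]\|>C\varepsilon$, then Algorithm 1 returns $\Omega$ after exactly $|\Omega|$ iterations.*

*(ii) For all $d,H\ge1$ and $0<\mu<C\varepsilon$, there is such an instance, with $M=N=(K+1)d$ and $\min_{i\in\Omega}\|X[i]\|=\mu$, on which Algorithm 1 does not return $\Omega$.*

**Proof.** (i) We use the induction and notation of the proof of Theorem 2. The case $m=0$ and inequality (6) are unchanged. For $m\ge1$ we now have $\|Z\|>\sqrt m\,C\varepsilon$, so $\|\Psi Z\|>2\varepsilon$ and the algorithm continues. Moreover,

$$\langle G,Z\rangle=\langle\Psi Z+V,\Psi Z\rangle\ge\|\Psi Z\|\,(\|\Psi Z\|-\varepsilon)>0. \tag{9}$$

Hence $G[j]\ne0$, and so $j\notin\Omega_k$.

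Suppose that $j\notin\Omega$. Let $F_1=Z[T]/\|Z\|$, and let $F_2$ equal $G[j]/\|G[j]\|$ on block $j$ and zero on $\Omega$. These two matrices are orthonormal, and so are

$$U=\frac{F_1-\sqrt m\,F_2}{\sqrt{m+1}},\qquad W=\frac{\sqrt m\,F_1+F_2}{\sqrt{m+1}}. \tag{10}$$

Let $a$ and $b$ be the inner products of $(A^{\mathrm T}A-I)U$ with $U$ and $W$, respectively. Then $\|AU\|^2=1+a$, and $a^2+b^2\le\delta^2$ by Lemma 1 and Bessel's inequality. Since $F_1=(U+\sqrt m\,W)/\sqrt{m+1}$,

$$\langle U,G[T]\rangle=\frac{1+a+\sqrt m\,b}{\sqrt{m+1}}\,\|Z\|+\langle AU,V\rangle. \tag{11}$$

The left side is at most $(\|G[\Omega]\|-\sqrt m\,\|G[j]\|)/\sqrt{m+1}$, which is nonpositive by (6). The last term is at least $-\sqrt{1+a}\,\varepsilon$. By (8), it follows that $\|Z\|\le\sqrt m\,C\varepsilon$, a contradiction.

(ii) It suffices to treat $d=H=1$. The general case follows on replacing $\Psi,X,V$ by $\Psi\otimes I_d$, $X\otimes B$, $V\otimes B$, where $B\in\mathbb R^{d\times H}$ has norm one. Let $e_1,\dots,e_{K+1}$ be the standard basis of $\mathbb R^{K+1}$.

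If $\mu<2\varepsilon/\sqrt{1-\delta}$, take $\Psi=\sqrt{1-\delta}\,I$, $X=\mu e_1$ and $V=-\Psi X/2$. Then $\|V\|=\|Y\|<\varepsilon$, and the algorithm returns the empty set.

Otherwise $C>2/\sqrt{1-\delta}$, so $C$ is attained at some $m,a,b$ in (8). Put $X=\mu(e_1+\dots+e_m)$, $F_1=X/\|X\|$ and $F_2=e_{m+1}$. Define $U,W$ by (10), and set

$$D=a(UU^{\mathrm T}-WW^{\mathrm T})+b(UW^{\mathrm T}+WU^{\mathrm T}),\qquad \Psi=(I+D)^{1/2},\qquad V=-\frac{\varepsilon\,\Psi U}{\sqrt{1+a}}.$$

The symmetric matrix $D$ has spectral norm $\sqrt{a^2+b^2}\le\delta$, so $\Psi$ is well defined and $\delta_{K+1}\le\delta$. Also $DU=aU+bW$, so $\|V\|=\varepsilon$.

The first correlation vector $G=\Psi^{\mathrm T}Y=(I+D)(X-\varepsilon U/\sqrt{1+a})$ lies in the span of $F_1$ and $F_2$. Write $G=g(e_1+\dots+e_m)+he_{m+1}$. Since $\|\Psi X\|\ge\sqrt{1-\delta}\,\mu\ge2\varepsilon$, inequality (9) with $Z=X$ gives $g>0$. The computation in (11) gives

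$$\sqrt{\frac m{m+1}}\,(g-h)=\langle U,G\rangle=\sqrt{1+a}\left(\frac\mu C-\varepsilon\right)<0.$$

Thus $h>g>0$, and the algorithm either stops at once or selects $m+1\notin\Omega$. ∎

## 4. Conclusions and Future Works

Under condition (3) and the noise bound $\|V\|\le\varepsilon$, support recovery by BMMV follows from the definition of the block restricted isometry constant, the normal equations and the four-line estimate (7). The same setting shows that $C(K,\delta)\varepsilon$ is the optimal worst-case threshold on the block norms when $\delta_{K+1}\le\delta<1/\sqrt{K+1}$.

The examples in Theorem 5 use square matrices whose columns need not have unit norm, and one of them exploits the stopping rule. We have not determined the optimal threshold for matrices with normalized columns, for prescribed dimensions $M\ll N$, or for other stopping rules.
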